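# When Constant-Step Natural Functional Gradients Collapse: Batch-Size Lower Bounds and a Sharp Covariance Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural functional gradient (NFG) ascent improves a trajectory by averaging weighted Gaussian perturbations. Its existing guarantee truncates the covariance and tunes the step to the truncation level and the number of iterations. We prove limits on removing these restrictions.

Consider any planning problem with a bounded feasible set, regular obstacles, a Lipschitz objective and a kernel of full support, such as the squared exponential kernel. For every fixed step $\eta$ and batch size $B$, the untruncated method *collapses*: its expected smoothed objective tends to zero. When the feasible set is bounded, $\eta\le1$, and the smoothed objective is Lipschitz in a Hilbert norm, retaining a constant value for $T$ iterations requires $B/\eta$ to be at least of the order of an effective dimension $d(\eta T)$. An example matches this up to an additive $\log T$. Finally, collapse occurs for all bounded measurable weights with bounded support in Hilbert space if and only if the covariance satisfies $\operatorname{tr}\Sigma^{1/2}=\infty$.

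## I. Introduction

Function-space trajectory optimization aims at methods whose behavior does not depend on the time grid. Park, Kim, Lee and Choi [1] pursue this aim by smoothing an exponentiated objective with Gaussian noise in a Hilbert space. Their first theorem shows that, for a large power, the exact natural gradient points toward the optimizer on a Cameron–Martin ellipsoid, outside a small ball. Their second theorem bounds the time in which a Monte-Carlo version, truncated to $d_{\rm eff}$ modes, reaches an approximately stationary point. Its proof uses a step proportional to $\sqrt{B/(d_{\rm eff}T)}$.

One might hope that a smooth kernel makes this tuning unnecessary, since high-frequency modes receive almost no noise. A small fixed step and a large fixed batch would then keep the trajectory smooth and near the optimizer at every resolution.

We show that this fails. The covariance scales the noise in a mode and the restoring drift in that mode by the same eigenvalue. A small eigenvalue therefore delays the damage done by a mode without reducing it, and there are infinitely many modes. The proofs need neither convexity nor a quadratic approximation.

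We obtain three results. First, collapse occurs on every regular planning problem, for every fixed step, batch size, power and starting point (Theorem 1). Second, for Lipschitz surrogates with bounded feasible sets and steps at most one, we bound from below the batch needed to postpone collapse, and we give a nearly matching example (Theorem 2). Third, we determine the covariances for which no bounded instance escapes (Theorem 3). The last result rests on a geometric fact: a bounded set can retain a Gaussian step with probability bounded below, from each of its points, exactly when $\Sigma^{1/2}$ is trace class.

**Table I. Results on Gaussian-perturbation updates.**

| Work | Objective | Space | Conclusion |
|---|---|---|---|
| [1] | Bounded weight | Truncated | Stationarity with a tuned step |
| [4] | Continuous, compact domain | Finite-dimensional | Descent with exact expectations |
| [8], [9] | Quadratic model | Finite-dimensional | Noise floor |
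| Theorem 1 | Every regular planning problem | $C^r$ | Collapse |
| Theorem 2 | Lipschitz surrogate, bounded feasible set | Hilbert | Batch lower bound for $\eta\le1$ |
| Theorem 3 | Bounded weight, bounded feasible set | Hilbert | All collapse iff $\operatorname{tr}\Sigma^{1/2}=\infty$ |

## II. Related Work

Gaussian smoothing of an exponentiated objective was analyzed in finite dimension by Xu [2]. With normalized weights it gives the MPPI update [3]. Fazlyab, Sharifi and Wang [4] prove descent for exact MPPI under a step-size condition, and Fiedler and Borghi [5] give finite-sample bounds. These are sufficient conditions in finite dimension.

The closest earlier work concerns noise floors in quadratic models. Equal loss per mode appears in quantitative genetics [6], and equipartition has been studied for evolution strategies [7]. Liang et al. [8] use a quadratic model to explain rewards that rise and then decay under fixed hyperparameters; see also Hoy, Wang and Pan [9]. The heuristic in Section I is the mechanism of these works. Our contribution is to prove lower bounds for the actual iteration on every instance of a nonconvex class with hard constraints. We track a quadratic test function, as in fluctuation–dissipation relations for stochastic gradients [10], and choose it by Kiefer–Wolfowitz design [11].

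In sampling, random-walk Metropolis with prior-covariance proposals degenerates under mesh refinement [12]. Adding a ball to a convex body to improve its local conductance goes back to Dyer, Frieze and Kannan [13]. Our construction adds a nested family of balls and works in infinite dimension.

## III. Preliminaries

### A. The iteration

Let $X$ be a separable Banach space contained in an infinite-dimensional separable Hilbert space $\mathcal H$, with $\|\cdot\|_{\mathcal H}\le\|\cdot\|_X$. Except in planning problems, $X=\mathcal H$. Unmarked norms are those of $X$.

Let $\varepsilon$ be a centered Gaussian element of $X$. Its covariance $\Sigma$ on $\mathcal H$ is trace class and is assumed injective, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$ and eigenvectors $e_k$.

The feasible set $S$ is Borel and lies in $\{\|\xi\|\le R\}$. For a Borel objective $f$, bounded above on $S$, and a power $N>0$, put
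$$g=e^{N(f-\sup_Sf)}\mathbf 1_S\in[0,1],\qquad F(\mu)=\mathbb E\,g(\mu+\varepsilon).$$
From a deterministic $\mu_0\in X$, and with independent copies $\varepsilon_{t,b}$ of $\varepsilon$, the NFG iteration is
$$\mu_{t+1}=\mu_t+\frac{\eta}{B}\sum_{b=1}^Bg(\mu_t+\varepsilon_{t,b})\,\varepsilon_{t,b}.\tag{1}$$
This is the update of [1], with the noise variance $\sigma^2$ absorbed into $\Sigma$ and the factor $e^{N\sup_S f}/\sigma^2$ absorbed into $\eta$.

We say that the iteration *collapses* if $\mathbb EF(\mu_t)\to0$. Our finite-time bounds concern
$$\mathcal A_T=\frac1T\sum_{t<T}\mathbb E\big[F(\mu_t)^2\big]$$
under the condition
$$\eta\le1,\qquad\|\mu_0\|\le R.\tag{2}$$
For $\eta\le1$, each iterate is a convex combination of its predecessor and feasible samples. Thus (2) gives $\|\mu_t\|\le R$ for all $t$. We use the spectral sums
$$d(\tau)=\sum_k\frac{\lambda_k}{\lambda_k+R^2/\tau},\qquad\Theta(\tau)=\sum_k\frac{\lambda_k}{\sqrt{\lambda_k}+R/\tau}.$$
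As $\tau\to\infty$, they increase to $\infty$ and to $\operatorname{tr}\Sigma^{1/2}$, respectively.

### B. Regular planning problems

Fix $r\ge0$ and let $X=C^r([0,1];\mathbb R^n)$. View a trajectory as the function $(s,i,j)\mapsto\xi_j^{(i)}(s)$ on
$$U=[0,1]\times\{0,\dots,r\}\times\{1,\dots,n\}.$$
Give $X$ the supremum norm on $U$. Give $\mathcal H=W^{r,2}$ the $L^2$ norm of the uniform probability measure on $U$. A problem is *regular* if the following hold.

**(P1)** The joints are perturbed by independent copies of one Gaussian process with full support in $C^r[0,1]$.

**(P2)** The set $S$ is nonempty, bounded in $X$, and defined by finitely many constraints
$$\min_{s\in I}c\big(s,\xi^{(i)}(s)\big)>0.$$
Here $I$ is a closed interval or a point, $i\le r$, and $c(s,q)$ is continuous and 1-Lipschitz in $q$. There are $\kappa,\ell_0>0$ such that, whenever $|c(s,q)|\le\ell_0$, some unit vector $v$ satisfies
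$$c(s,q+\ell v)\le c(s,q)-\kappa\ell\qquad(0\le\ell\le\ell_0).$$

**(P3)** The objective $f$ is Lipschitz on $S$.

The squared exponential (SE) kernel with length scale $l$ satisfies (P1), because its Cameron–Martin space contains all polynomials multiplied by $e^{-s^2/2l^2}$. Signed distances to half-spaces, compact convex bodies and compact $C^2$ domains are admissible in (P2). This covers box obstacles, endpoint tolerances, and limits on positions and their first $r$ derivatives. The feasible set may be disconnected. Condition (P3) covers path length for $r\ge1$ and mean absolute jerk for $r\ge3$.

### C. Gaussian facts

Let $z$ be a finite-dimensional standard Gaussian vector and $\Phi$ the standard normal distribution function.

- **(G1)** If $\ell\in X^*$ and $h=\mathbb E[\ell(\varepsilon)\varepsilon]$, then $D_hF(\mu)=\mathbb E[g(\mu+\varepsilon)\ell(\varepsilon)]$ [1], [14].
- **(G2)** If $\phi$ is 1-Lipschitz, then $\operatorname{Var}\phi(z)\le1$ [14].
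- **(G3)** If $\phi$ is convex and Lipschitz, then $\mathbb P(\phi(z)\le\mathbb E\phi(z))\ge1/2$ [15].
- **(G4)** If $\mathbb P(z\in A)\ge1/2$, then $\mathbb P(z+v\in A)\ge\Phi(-|v|)$ [16].

## IV. Collapse on Regular Planning Problems

We compare the noise that enters a quadratic test function with the drift that can remove it. All proofs are in the appendix.

A *test form* is a continuous, symmetric, positive semidefinite bilinear form $Q$ on $X$. Write $V(x)=Q(x,x)$. The variable $V(\varepsilon)$ has the law of $\sum_k\alpha_kz_k^2$, with $\alpha_k\ge0$ and independent standard normal $z_k$. Put
$$D=\sum_k\alpha_k,\qquad a=\max_k\alpha_k,\qquad h_\mu=\mathbb E[Q(\mu,\varepsilon)\varepsilon].$$

**Lemma 1 (Noise–drift inequality).** *Suppose $D>0$ and $|\mathbb E[g(\mu+\varepsilon)Q(\mu,\varepsilon)]|\le\Lambda$ on a set containing all iterates. Then, for every $\eta>0$,*
$$\mathcal A_T\le\frac{B}{\eta D}\Big(4\Lambda+\frac{2\,\mathbb EV(\mu_T)}{\eta T}\Big)+\frac aD,\tag{3}$$
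$$\limsup_{t\to\infty}\mathbb E\big[F(\mu_t)^2\big]\le\frac{4B\Lambda}{\eta D}+\frac aD.\tag{4}$$

To prove collapse, we need forms with $D$ much larger than $\Lambda$ and $a$. The next lemma limits the drift that hard obstacles can exert.

**Lemma 2 (Obstacles give a Lipschitz surrogate).** *Assume (P1) and (P2). Let $g:X\to[0,1]$ vanish outside $S$ and be $L_0$-Lipschitz on $S$. There are $C_0,\delta_0>0$, depending only on $L_0$, the constraints and the noise, such that*
$$|F(\mu+h)-F(\mu)|\le\frac{C_0\|h\|}{1+\|\mu\|}\qquad(\mu\in X,\ \|h\|\le\delta_0).$$

This estimate is in the supremum norm, so the test form must control $h_\mu$ in that norm.

**Lemma 3 (A test form from optimal design).** *Assume (P1). For every $\tau>0$ there is a test form with*
$$D\ge\tfrac12d(\tau),\qquad a\le1,\qquad V(\mu)\le\tau\|\mu\|^2/R^2,\qquad\|h_\mu\|\le\sqrt D\,\|\mu\|.$$

**Theorem 1 (Collapse).** *For every regular planning problem and every $N>0$, $\eta>0$, $B\ge1$ and $\mu_0\in X$:*

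1. *$\mathbb EF(\mu_t)\to0$.*
2. *The clearance $\operatorname{dist}_X(\mu_t,X\setminus S)$ tends to zero in probability.*
3. *$\mathbb P(\mu_t\in K)\to0$ for every compact $K\subset X$.*

*Under (2), $\mathcal A_T\le CB/\big(\eta\sqrt{d(\eta T)}\big)$, where $C$ does not depend on $\eta,B,T$ or $\mu_0$.*

Sampling alone causes this loss. Exact ascent with $\eta\le1$ never decreases $F$, by [1, Lemma 4]. A stationarity test does not detect the loss either. By (G1), the squared Cameron–Martin norm of the natural gradient is at most $\mathbb E\,g(\mu+\varepsilon)^2\le F(\mu)$, so collapsing iterates become stationary.

**Remark (Smoothness is not retained).** Take the SE kernel, $r\le1$, a smooth $\mu_0$, and assume (2). Bounds on $\|\mu\|$ and $\int_0^1|\mu'''|$ give a bound on $\mu''$, so they define a relatively compact subset of $X$. Hence the mean absolute jerk of $\mu_t$ tends to infinity in probability, although each iterate is smooth. This is the measure of smoothness reported in [1].

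## V. Batch Size Needed to Postpone Collapse

When the surrogate is Lipschitz in the Hilbert norm, the rate improves and is nearly attained.

**Theorem 2 (Necessary and sufficient batch size).** *Let $X=\mathcal H$ and assume (2).*

*(a) If $F$ is $L$-Lipschitz, then*
$$\mathcal A_T\le(4LR+3)\,\frac{B}{\eta\,d(\eta T)}.$$

*(b) Let $g(\xi)=(1-\|\xi\|^2)_+$ and $\mu_0=0$, so that $R=1$, $L=2$, and the optimizer is $0$. There is $c_\Sigma>0$, depending only on $\Sigma$, such that for $0<\epsilon\le1/2$,*
$$\mathbb P\Big(\max_{t\le T}\|\mu_t\|>\epsilon\Big)\le T\exp\Big(d(\eta T)-\frac{c_\Sigma\epsilon^2B}{16\eta}\Big).$$
*In particular, $\mathcal A_T$ is bounded below by a positive constant depending only on $\Sigma$ whenever $B/\eta\ge64\,(d(\eta T)+\log 2T)/c_\Sigma$.*

By (a), accumulating a total step $\tau=\eta T$ while keeping $\mathcal A_T$ bounded below costs $BT=\Omega(\tau\,d(\tau))$ evaluations on every such instance.

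**Remark (Sharp rates).** Suppose $\lambda_k\asymp k^{-p}$ with $p>1$, so that $d(\tau)\asymp\tau^{1/p}$ for large $\tau$. At a fixed step, retaining a constant value requires $B=\Omega(T^{1/p})$. At a fixed batch size, it requires $\eta=O(T^{-1/(p+1)})$. Example (b) attains both orders. Thus, within (2), the $T^{-1/2}$ step of [1] cannot be enlarged beyond order $T^{-1/(p+1)}$ without losing the value. For the SE kernel on $L^2[0,1]$, $d(\tau)\asymp\log\tau/\log\log\tau$ [17], and the two batch bounds differ by a factor $\log\log T$.

**Remark (Discretization).** The proof of (a) also applies in dimension $m$ and gives $\limsup_T\mathcal A_T\le(4LR+3)B/(\eta m)$. If $LR$ stays bounded under refinement, the batch needed in the long run grows at least linearly in $m$, however fast the eigenvalues decay.

## VI. The Covariance Threshold

We now drop all regularity assumptions and ask whether any bounded instance can escape. By convexity, it suffices to find a convex set that retains a Gaussian step from each of its points. A product of many balls fails at its corners, and the next lemma rounds them. Write $\mathbb B(I)$ for the closed Euclidean unit ball in the coordinates $I$.

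**Lemma 4 (Rounded products of balls).** *Let $I_0,\dots,I_J$ be disjoint finite sets, and put $I_{\ge j}=I_j\cup\dots\cup I_J$. Let $\rho_j,\omega_j>0$ and*
$$\delta\ge\Big(\sum_j\frac{|I_j|^2}{4\rho_j^2}\Big)^{1/2}+\sum_j\frac1{\omega_j}.$$
*Then the Minkowski sum*
$$K=\prod_j\rho_j\mathbb B(I_j)+\sum_j\omega_j\mathbb B(I_{\ge j})+\delta\,\mathbb B(I_{\ge0})$$
*satisfies $\mathbb P(x+z\in K)\ge\Phi(-\delta)$ for every $x\in K$.*

The costs $|I_j|/\rho_j$ add in quadrature. This is what lets the construction reach the exact threshold.

**Theorem 3 (Dichotomy).** *Let $X=\mathcal H$.*

*(a) If $\operatorname{tr}\Sigma^{1/2}=\infty$, then (1) collapses for every Borel $g:\mathcal H\to[0,1]$ with bounded support and every $\eta>0$, $B\ge1$ and $\mu_0$. For every $\Sigma$, condition (2) implies*
$$\mathcal A_T\le\big(4R+\sqrt{\lambda_1}\big)\frac{B}{\eta\,\Theta(\eta T)}.$$

*(b) If $\operatorname{tr}\Sigma^{1/2}<\infty$, then for each $\delta\in(0,1]$ there is a compact convex set $S\ni0$, contained in the centered ball of radius $18\operatorname{tr}\Sigma^{1/2}/\delta$, such that*
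$$\mathbb P(\mu+\varepsilon\in S)\ge\Phi(-\delta)\qquad\text{for all }\mu\in S.$$
*For $g=\mathbf 1_S$, $\mu_0\in S$, $\eta\le1$ and any $B$, every iterate satisfies $F(\mu_t)\ge\Phi(-\delta)$.*

**Corollary 1 (Sets that retain a Gaussian step).** *A nonempty bounded Borel set $S\subset\mathcal H$ with $\inf_{\mu\in S}\mathbb P(\mu+\varepsilon\in S)>0$ exists if and only if $\operatorname{tr}\Sigma^{1/2}<\infty$. In that case, the infimal radius needed to achieve the value $1/4$ lies between $\frac1{96}\operatorname{tr}\Sigma^{1/2}$ and $36\operatorname{tr}\Sigma^{1/2}$.*

**Remark (Matérn kernels).** The Matérn kernel of order $\nu$ has Cameron–Martin space $W^{\nu+1/2,2}$. On $\mathcal H=W^{r,2}$ it has $\sqrt{\lambda_k}\asymp k^{-(\nu+1/2-r)}$. The trace-class assumption of [1] therefore means $\nu>r$, whereas escaping collapse requires $\nu>r+1/2$. For example, the Matérn-5/2 kernel with position, velocity and acceleration limits collapses for every bounded Borel weight.

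Normalizing the weights, as in MPPI, does not prevent collapse.

**Corollary 2 (Normalized weights).** *Write $g_b=g(\mu_t+\varepsilon_{t,b})$. In (1), replace $g_b/B$ by $w_b=g_b/\sum_{b'}g_{b'}$, with $0/0=0$. Conclusions 1–3 of Theorem 1, the collapse assertion of Theorem 3(a), and Theorem 3(b) remain valid.*

## VII. Discussion and Limitations

The results concern a fixed covariance, step and batch size, with independent samples and a bounded feasible set. They do not contradict the tuned stationarity bound of [1], and they make no claim about decreasing steps, shrinking noise or antithetic samples. They also do not conflict with the experiments in [1], which use soft collision penalties and at most 100 iterations. For the SE kernel, Theorem 2(b) shows that collapse can be delayed for a time exponential in $B/\eta$.

We have not shown that the rates in Theorems 1 and 3(a) are optimal. The analogue of Corollary 1 in the supremum norm is also left open.

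## VIII. Conclusion

On regular planning problems, a smooth kernel can delay the accumulation of Monte-Carlo noise, but no fixed step and batch size prevent it. For surrogates that are Lipschitz in the Hilbert norm and steps at most one, the batch needed to postpone collapse grows with the effective dimension. Among all bounded instances in Hilbert space, escape is possible exactly when the square root of the covariance is trace class.

## Supplementary Appendix: Proofs

### A. Proof of Lemma 1

Condition on $\mu_t=\mu$ and abbreviate $g=g(\mu+\varepsilon)$. Independence of the samples gives
$$\mathbb E[V(\mu_{t+1})\mid\mu_t]-V(\mu)=2\eta\,\mathbb E[gQ(\mu,\varepsilon)]+\frac{\eta^2}B\mathbb E[g^2V(\varepsilon)]+\eta^2\frac{B-1}BV(\mathbb E[g\varepsilon]).$$
The first term is at least $-2\eta\Lambda$, and the last is nonnegative.

Since $\operatorname{Var}g\le1/4$ and $\operatorname{Var}V(\varepsilon)=2\sum\alpha_k^2\le2aD$, Cauchy–Schwarz gives
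$$F(\mu)D=\mathbb E[gV(\varepsilon)]-\operatorname{Cov}(g,V(\varepsilon))\le\sqrt{D\,\mathbb E[g^2V(\varepsilon)]}+\sqrt{aD/2}.$$
Hence $F(\mu)^2\le2\mathbb E[g^2V(\varepsilon)]/D+a/D$. Summing over a window and using $V\ge0$, we obtain
$$\frac1T\sum_{j<T}\mathbb E\big[F(\mu_{t+j})^2\big]\le\frac B{\eta D}\Big(4\Lambda+\frac{2\,\mathbb EV(\mu_{t+T})}{\eta T}\Big)+\frac aD.\tag{5}$$
Taking $t=0$ proves (3).

Two observations give (4). First, the iterate moves only if some sample is feasible, which forces $\|\mu_t\|\le R+\max_b\|\varepsilon_{t,b}\|$. Therefore
$$\|\mu_{t+1}\|\le\max\Big\{\|\mu_t\|,\ R+(1+\eta)\max_b\|\varepsilon_{t,b}\|\Big\}.$$
The norm $\|\varepsilon\|$ has Gaussian tails by Fernique's theorem [14]. It follows that $\mathbb EV(\mu_t)=O(\log t)$.

Second, the chain is lazy. For every $\mu$,
$$\mathbb P(\mu+\varepsilon\in S)\le\mathbb P\big(|\langle\varepsilon,e_1\rangle_{\mathcal H}|\le R\big)<1.$$
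So its transition kernel is $(1-p)I+pP'$ for some $p\in(0,1)$ and some Markov kernel $P'$. The law of $\mu_t$ is that of the $P'$-chain after a $\operatorname{Bin}(t,p)$ number of steps. The laws $\operatorname{Bin}(t,p)$ and $\operatorname{Bin}(t+j,p)$ differ by $O(j/\sqrt t)$ in total variation, and hence so do the laws of $\mu_t$ and $\mu_{t+j}$.

Take $T=\lceil t^{1/4}\rceil$ in (5). The left side is $\mathbb E[F(\mu_t)^2]+o(1)$, and $\mathbb EV(\mu_{t+T})/T\to0$. This proves (4). ∎

### B. Proof of Lemma 2

For one constraint, let $\psi(\xi)=\min_{s\in I}c(s,\xi^{(i)}(s))$. We first show that, uniformly in $\mu$,
$$\mathbb E\big[(1+\|\varepsilon\|)\mathbf 1\{|\psi(\mu+\varepsilon)|\le\delta\}\big]\le C\delta\qquad(0<\delta\le\ell_0).\tag{6}$$

Fix $s_0\in I$. By full support, the coordinates of $\varepsilon^{(i)}(s_0)$ have positive variance. Let $Z\sim\mathcal N(0,I_n)$ be this vector after standardization. Gaussian regression gives $\varepsilon=\varepsilon'+\sum_jZ_j\mathbb E[Z_j\varepsilon]$, with $\varepsilon'$ independent of $Z$. By (P1),
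$$\varepsilon^{(i)}(s)=(\varepsilon')^{(i)}(s)+\beta(s)Z$$
for a continuous scalar function $\beta$ with $\beta(s_0)>0$.

By compactness, finitely many closed intervals on which such a $\beta$ is positive cover $I$. The minimum defining $\psi$ is attained on one of them. A union bound therefore lets us assume $0<\beta_0\le\beta\le\beta_1$ on $I$.

Condition on $\varepsilon'$ and regard $\psi$ as a continuous function of $Z=y$. Fix a finite $\kappa/2$-net of the unit sphere. Suppose $|\psi(y)|\le\delta$. Apply (P2) at a minimizing time and round the resulting direction to the net. This gives a net vector $v$ with
$$\psi(y+\ell v)\le\psi(y)-\kappa\beta_0\ell/2\qquad(0\le\ell\le\ell_0/\beta_1).$$
Let $E_v$ be the closed set of $y$ satisfying both this inequality and $|\psi(y)|\le\delta$.

If $y$ and $y+\ell v$ lie in $E_v$ and $0\le\ell\le\ell_0/\beta_1$, then $\ell\le4\delta/(\kappa\beta_0)$. Partition each line parallel to $v$ into intervals of length $\ell_0/\beta_1$. Each interval meets $E_v$ in length at most $4\delta/(\kappa\beta_0)$. Summing the maxima of a Gaussian function over these intervals and integrating over the lines gives
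$$\int_{E_v}(1+|y|)e^{-|y|^2/2}dy\le C\int_{E_v}e^{-|y|^2/4}dy\le C'\delta.$$
Since $1+\|\varepsilon\|\le C(1+\|\varepsilon'\|)(1+|Z|)$, summing over $v$ and averaging over $\varepsilon'$ proves (6).

Now let $\|h\|\le\delta_0=\min\{1,\ell_0/\sqrt n\}$, with $\ell_0$ common to all constraints. Each $\psi$ is $\sqrt n$-Lipschitz on $X$. Hence
$$|g(\mu+h+\varepsilon)-g(\mu+\varepsilon)|\le L_0\|h\|+\sum_\psi\mathbf 1\{|\psi(\mu+\varepsilon)|\le\sqrt n\|h\|\}.$$
The left side vanishes unless $1+\|\mu\|\le R+2+\|\varepsilon\|$. Multiplying by $1+\|\mu\|$ and applying (6) proves the lemma. ∎

### C. Proof of Lemma 3

Put $\theta=R^2/\tau$. Let $E$ be the closed span in $L^2(\mathbb P)$ of the variables $\phi_u=\varepsilon(u)$, $u\in U$. The map $u\mapsto\phi_u$ is continuous. For a probability measure $\nu$ on $U$, define
$$C_\nu=\int\phi_u\otimes\phi_u\,d\nu(u).$$
The map $\nu\mapsto C_\nu$ is continuous from the weak topology to the trace norm. Since $U$ is compact, some $\nu$ maximizes $\log\det(I+C_\nu/\theta)$.

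Set $G=(C_\nu+\theta)^{-1}$ and $D=\operatorname{tr}(GC_\nu)$. Differentiating toward another probability measure $\nu'$ gives
$$\operatorname{tr}(GC_{\nu'})\le D,\qquad\text{and in particular}\qquad\langle\phi_u,G\phi_u\rangle\le D\quad(u\in U).$$

Define $J:E\to L^2(\nu)$ by $(Jy)(u)=\langle y,\phi_u\rangle$. Then $J^*J=C_\nu$, and $JJ^*$ is the covariance of $\varepsilon$ in $L^2(\nu)$. Take
$$Q(x,y)=\langle(JJ^*+\theta)^{-1}x,y\rangle_{L^2(\nu)}.$$
The nonzero $\alpha_k$ are the nonzero eigenvalues of $GC_\nu$. So they sum to $D$ and are at most one. Also $V(\mu)\le\|\mu\|^2/\theta$.

As an element of $E$, $Q(\mu,\varepsilon)=GJ^*\mu$. Thus $h_\mu(u)=\langle\mu,JG\phi_u\rangle_{L^2(\nu)}$. Moreover,
$$\|JG\phi_u\|_{L^2(\nu)}^2=\langle\phi_u,GC_\nu G\phi_u\rangle\le\langle\phi_u,G\phi_u\rangle\le D.$$
This gives $\|h_\mu\|\le\sqrt D\|\mu\|$.

Finally, let $\nu'$ be uniform. The nonzero eigenvalues of $C_{\nu'}$ are the $\lambda_k$. With $M=C_\nu+C_{\nu'}$, monotonicity of eigenvalues and $(M+\theta)^{-1}\preceq G$ give
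$$d(\tau)\le\operatorname{tr}\big(M(M+\theta)^{-1}\big)\le\operatorname{tr}(MG)\le2D.\qquad∎$$

### D. Proof of Theorem 1

By (P3) and boundedness of $S$, the weight $g$ is Lipschitz on $S$, and $g_{\min}=\inf_Sg>0$. Use the form of Lemma 3. By (G1) and Lemma 2, for every $\mu\in X$,
$$|\mathbb E[g(\mu+\varepsilon)Q(\mu,\varepsilon)]|=|D_{h_\mu}F(\mu)|\le C_0\sqrt D.$$
Inequality (4) bounds $\limsup_t\mathbb E[F(\mu_t)^2]$ by $4BC_0/(\eta\sqrt D)+1/D$. Letting $\tau\to\infty$ proves conclusion 1.

If $\mu$ has clearance at least $\rho>0$, then $F(\mu)\ge g_{\min}\mathbb P(\|\varepsilon\|<\rho)>0$. Markov's inequality gives conclusion 2.

The set $S$ is open and nonempty, so full support makes $F$ positive everywhere. It is also continuous, and hence bounded below on each compact set. This gives conclusion 3.

Under (2), take $\tau=\eta T$. Since $B/\eta\ge1$, inequality (3) gives
$$\mathcal A_T\le\frac B\eta\Big(\frac{4C_0}{\sqrt D}+\frac3D\Big).$$
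The stated rate follows with $C=6C_0+6$ when $d(\eta T)\ge1$. Otherwise it follows from $\mathcal A_T\le1$. ∎

### E. Proof of Theorem 2

**(a)** Put $\tau=\eta T$, $A=(\Sigma+R^2/\tau)^{-1}$ and $Q(x,y)=\langle Ax,y\rangle$. Then $D=d(\tau)$, $a\le1$ and $V(\mu_T)\le\tau$. The vector $h_\mu=\Sigma A\mu$ has norm at most $\|\mu\|$, so (G1) allows $\Lambda=LR$. Apply (3) and $B/\eta\ge1$.

**(b)** We identify the drift, bound the noise, and combine the two in an exponential moment. Subscripts $k$ denote coordinates in the basis $e_k$.

*Drift.* For $Y\sim\mathcal N(\theta,1)$, an independent $\chi^2_2$ variable and bounded $\phi$, we have the classical identity
$$\mathbb E[Y\phi(Y^2)]=\theta\,\mathbb E\,\phi(Y^2+\chi_2^2).$$
Indeed, for $\theta\ne0$ the density of $(Y^2+\chi^2_2)^{1/2}$ is $(y/\theta)\big(\Phi'(y-\theta)-\Phi'(y+\theta)\big)$ on $y>0$. Gaussian integration by parts now gives
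$$\mathbb E[g(\mu+\varepsilon)\varepsilon_k]=-\lambda_kc_k(\mu)\mu_k,\qquad c_k(\mu)=2\,\mathbb P\big(\|\mu+\varepsilon\|^2+\lambda_k\chi_2^2<1\big).$$
Since $\mathbb P(\chi^2_2<x)\le x/2$, we have $\lambda_kc_k\le1$. For $\|\mu\|\le1/2$,
$$c_k(\mu)\ge c_\Sigma:=\mathbb P(\|\varepsilon\|\le1/4)\,\mathbb P(\lambda_1\chi_2^2<7/16)\in(0,1].$$
Put $\gamma_k=\eta c_\Sigma\lambda_k\le1$. Write $\mu_{t+1}=y+\zeta$, where $y=\mathbb E[\mu_{t+1}\mid\mu_t]$. On $\{\|\mu_t\|\le1/2\}$ we then have $|y_k|\le(1-\gamma_k)|\mu_{t,k}|$.

*Noise.* Let $W=g(\mu+\varepsilon)\langle u,\varepsilon\rangle$. Symmetrization and $|W|\le|\langle u,\varepsilon\rangle|$ give
$$\mathbb Ee^{W-\mathbb EW}\le\mathbb E\cosh(2W)\le e^{2\langle\Sigma u,u\rangle}.$$
Conditionally on $\mu_t$, therefore, $\mathbb Ee^{\langle u,\zeta\rangle}\le e^{v\langle\Sigma u,u\rangle/2}$, where $v=4\eta^2/B$.

As in [18], write $e^{x^2/2}=\mathbb Ee^{xz}$ in finitely many coordinates, apply this bound, and pass to the limit by monotone convergence. For bounded $w_k\ge0$ with $v\lambda_kw_k\le1/2$, the result is
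$$\mathbb E\exp\Big(\frac12\sum_kw_k(y_k+\zeta_k)^2\Big)\le\prod_k(1-v\lambda_kw_k)^{-1/2}\exp\Big(\frac12\sum_k\frac{w_ky_k^2}{1-v\lambda_kw_k}\Big).$$

*Iteration.* Let $w=c_\Sigma B/(8\eta)$, so that $v\lambda_kw=\gamma_k/2$. Define
$$\Psi_j(\mu)=\exp\Big(\frac w2\sum_k(1-\gamma_k)^j\mu_k^2\Big).$$
Use $(1-x)^{-1/2}\le e^x$ for $0\le x\le1/2$ and $(1-\gamma_k)^2/(1-\gamma_k/2)\le1-\gamma_k$. On $\{\|\mu_t\|\le1/2\}$ we get
$$\mathbb E[\Psi_j(\mu_{t+1})\mid\mu_t]\le\exp\Big(\frac12\sum_k\gamma_k(1-\gamma_k)^j\Big)\Psi_{j+1}(\mu_t).$$
Over $j<T$, these exponents sum to at most $\frac12\sum_k\min\{1,\eta T\lambda_k\}\le d(\eta T)$. Iterating backward from time $t\le T$ gives
$$\mathbb E\big[e^{w\|\mu_t\|^2/2};\ \|\mu_i\|\le\epsilon\text{ for all }i<t\big]\le e^{d(\eta T)}.$$
Markov's inequality and a sum over the first exit time prove the tail bound. The last assertion follows by taking $\epsilon=1/2$, since $F(\mu)\ge\frac7{16}\mathbb P(\|\varepsilon\|\le1/4)$ when $\|\mu\|\le1/2$. ∎

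### F. Proof of Lemma 4

We use two elementary inequalities. For $u,c\ge0$ and $\omega>0$,
$$\big(\sqrt{u^2+c}-\omega\big)_+\le(u-\omega)_++\frac c{2\omega}.\tag{7}$$
This is immediate for $u\ge\omega$, and follows by monotonicity for $u<\omega$. Next, $u\mapsto(u-\omega)_+^2$ has a 2-Lipschitz derivative. Expanding around the mean and using (G2), we get, for 1-Lipschitz $\phi$,
$$\mathbb E(\phi(z)-\omega)_+^2\le(\mathbb E\phi(z)-\omega)_+^2+1.\tag{8}$$

Let $K_{J+1}$ be the zero-dimensional space. In the coordinates $I_{\ge j}$, define
$$M_j=\rho_j\mathbb B(I_j)\times K_{j+1},\qquad K_j=M_j+\omega_j\mathbb B(I_{\ge j}).$$
Let $\phi_j(x)$ and $\Delta_j(x)$ be the distances from $x_{I_{\ge j}}$ to $M_j$ and $K_j$, and put $\Delta_{J+1}=0$. These functions are convex and 1-Lipschitz. They satisfy
$$\Delta_j=(\phi_j-\omega_j)_+,\qquad\phi_j(x)^2=(|x_{I_j}|-\rho_j)_+^2+\Delta_{j+1}(x)^2.$$
Moreover, $K=K_0+\delta\mathbb B(I_{\ge0})=\{\phi_0\le\omega_0+\delta\}$.

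Fix $x$, and put
$$u_j=(|x_{I_j}|-\rho_j)_+,\qquad\beta_j=\frac{|I_j|}{2\rho_j},\qquad\bar\Delta_j=\big(\mathbb E\phi_j(x+z)-\omega_j\big)_+,\qquad\bar\Delta_{J+1}=0.$$
Since $\mathbb E|x_{I_j}+z_{I_j}|\le(|x_{I_j}|^2+|I_j|)^{1/2}$, inequality (7) gives
$$\big(\mathbb E|x_{I_j}+z_{I_j}|-\rho_j\big)_+\le u_j+\beta_j.$$
Applying (8) to each term of $\phi_j^2$ gives
$$\mathbb E\phi_j(x+z)^2\le(u_j+\beta_j)^2+\bar\Delta_{j+1}^2+2.$$
Jensen's inequality and (7) then yield
$$\bar\Delta_j\le\Big(\sqrt{(u_j+\beta_j)^2+\bar\Delta_{j+1}^2}-\omega_j\Big)_++\frac1{\omega_j}.\tag{9}$$

Set $\delta_j=(\sum_{i\ge j}\beta_i^2)^{1/2}+\sum_{i\ge j}1/\omega_i$. We claim that $\bar\Delta_j\le\Delta_j(x)+\delta_j$. This holds for $j=J+1$. If it holds for $j+1$, the triangle inequality in the plane bounds the square root in (9) by $\phi_j(x)+(\beta_j^2+\delta_{j+1}^2)^{1/2}$. Consequently,
$$\bar\Delta_j\le\Delta_j(x)+(\beta_j^2+\delta_{j+1}^2)^{1/2}+1/\omega_j\le\Delta_j(x)+\delta_j,$$
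which proves the claim.

For $x\in K_0$, the claim gives $\mathbb E\phi_0(x+z)\le\omega_0+\delta$. By (G3), $\mathbb P(x+z\in K)\ge1/2$. Every point of $K$ lies within distance $\delta$ of $K_0$, so (G4) completes the proof. ∎

### G. Proof of Theorem 3

**(a)** Take $Q(x,y)=\langle Ax,y\rangle$ with $A=(\Sigma^{1/2}+R/\tau)^{-1}$. Then $D=\Theta(\tau)$ and $a\le\sqrt{\lambda_1}$. The variable $Q(\mu,\varepsilon)$ is centered Gaussian with standard deviation $\|\Sigma^{1/2}A\mu\|\le\|\mu\|$.

Since $g(\mu+\varepsilon)\ne0$ implies $\|\mu\|\le R+\|\varepsilon\|$, Cauchy–Schwarz gives
$$|\mathbb E[g(\mu+\varepsilon)Q(\mu,\varepsilon)]|\le\big(\mathbb E[\|\mu\|^2g(\mu+\varepsilon)^2]\big)^{1/2}\le R+\sqrt{\operatorname{tr}\Sigma}.$$
This bound does not depend on $\mu$ or $\tau$. If $\operatorname{tr}\Sigma^{1/2}=\infty$, letting $\tau\to\infty$ in (4) proves collapse.

Under (2) we may take $\Lambda=R/2$, because $0\le g\le1$ and $\mathbb E\,Q(\mu,\varepsilon)_+\le R/\sqrt{2\pi}$. Also $V(\mu_T)\le\tau R$. Inequality (3) with $\tau=\eta T$ gives the rate.

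**(b)** For $j\ge0$, let $I_j=\{2^j,\dots,2^{j+1}-1\}$ and $m_j=2^j\sqrt{\lambda_{2^j}}$. Cauchy condensation gives $m:=\sum_jm_j\le2\operatorname{tr}\Sigma^{1/2}$. Choose
$$\rho_j=\frac{2^j}\delta\sqrt{\frac m{m_j}},\qquad\omega_j=\frac{2^{j+2}}\delta.$$
Each of the two terms in the hypothesis of Lemma 4 is at most $\delta/2$, for every $J$. Let $K^J$ be the resulting set. By its Minkowski-sum formula, deleting the last block projects $K^{J+1}$ onto $K^J$.

For $\mu\in\mathcal H$, put $x_k(\mu)=\langle\mu,e_k\rangle/\sqrt{\lambda_k}$, and define
$$S=\big\{\mu\in\mathcal H:\ (x_k(\mu))_{k<2^{J+1}}\in K^J\text{ for all }J\big\}.$$
This set is closed and convex, and it contains $0$.

The $x_k(\varepsilon)$ are independent standard normal variables. For $\mu\in S$, the events $\{(x_k(\mu+\varepsilon))_{k<2^{J+1}}\in K^J\}$ decrease with $J$. Each has probability at least $\Phi(-\delta)$ by Lemma 4. Their intersection is $\{\mu+\varepsilon\in S\}$, which therefore satisfies the same bound.

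For $\mu\in S$,
$$|x_{I_j}(\mu)|\le\rho_j+\sum_{i\le j}\omega_i+\delta\le\rho_j+2^{j+3}/\delta.$$
Multiplying by $\sqrt{\lambda_{2^j}}$ gives
$$\Big(\sum_{k\in I_j}\langle\mu,e_k\rangle^2\Big)^{1/2}\le\frac{\sqrt{mm_j}+8m_j}\delta\le\frac{9\sqrt{mm_j}}\delta.$$
Thus $\|\mu\|\le9m/\delta\le18\operatorname{tr}\Sigma^{1/2}/\delta$. The tails are uniformly small, so $S$ is compact.

When $g=\mathbf 1_S$, $\mu_0\in S$ and $\eta\le1$, every iterate is a convex combination of points of $S$. Hence $\mu_t\in S$ and $F(\mu_t)\ge\Phi(-\delta)$. ∎

### H. Proof of Corollary 1

Theorem 3(b) with $\delta=1/2$ gives existence and the upper bound on the radius.

Conversely, translate $S$ into the centered ball of radius $R$. Run (1) with $g=\mathbf 1_S$, $\eta=B=1$ and $\mu_0\in S$. The iterates stay in $S$, so a positive infimum rules out collapse. Theorem 3(a) then forces $\operatorname{tr}\Sigma^{1/2}<\infty$.

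Suppose the infimum is at least $1/4$. Use (4) with the form of Appendix G and $\Lambda=R/2$, and let $\tau\to\infty$. This gives
$$\frac1{16}\le\frac{2R+\sqrt{\lambda_1}}{\operatorname{tr}\Sigma^{1/2}}.$$
The first coordinate alone gives $1/4\le R/\sqrt{\lambda_1}$. Together these imply $\operatorname{tr}\Sigma^{1/2}\le96R$. ∎

### I. Proof of Corollary 2

The convexity argument for Theorem 3(b) is unchanged. For collapse, use the same test forms as before and condition on $\mu_t=\mu$.

Given the other samples, $w_b=\tilde g(\mu+\varepsilon_b)$, where $\tilde g=g/(g+c)$ for some $c\ge0$. This function takes values in $[0,1]$ and vanishes outside $S$. On $S$ it is either constant or a logistic function of $Nf$. In a regular planning problem, its Lipschitz constant on $S$ is therefore bounded uniformly in $c$. Appendices D and G give $|\mathbb E[w_bQ(\mu,\varepsilon_b)]|\le\Lambda$, with $\Lambda=O(\sqrt D)$ and $\Lambda=O(1)$, respectively.

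Let $\Gamma_{bb'}=Q(\varepsilon_b,\varepsilon_{b'})$. Each entry of $\Gamma-DI$ has second moment at most $2aD$. The weight vector satisfies $|w|\le1$, and $|w|^2\ge1/B$ whenever some $g_b$ is positive. That event has probability at least $F(\mu)$. Bounding $\Gamma-DI$ in the Frobenius norm gives
$$\mathbb E[w^\top\Gamma w]\ge DF(\mu)/B-B\sqrt{2aD}.$$
Hence
$$\mathbb E[V(\mu_{t+1})\mid\mu_t]-V(\mu)\ge-2\eta B\Lambda+\eta^2\big(DF(\mu)/B-B\sqrt{2aD}\big).$$

The growth bound and the laziness in Appendix A still hold. The same window argument gives
$$\limsup_{t\to\infty}\mathbb EF(\mu_t)\le\frac{2B^2\Lambda}{\eta D}+B^2\sqrt{\frac{2a}D}.$$
Letting $\tau\to\infty$, so that $D\to\infty$, proves collapse in both settings. Conclusions 2 and 3 of Theorem 1 follow as in Appendix D. ∎
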